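# The Label Complexity of Tracking a Drifting Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier deployed on a drifting stream goes stale unless it keeps requesting labels. For every class of finite VC dimension $d$, we determine up to logarithmic factors the smallest long-run error attainable when a realizable distribution drifts at average rate $\Delta$ and labels are requested at rate $q$. The answer is $\sqrt{d\Delta}+\inf_D\{D+\Delta\Lambda(D)/q\}$, where $\Lambda$ is the label complexity of active learning without drift. Under arbitrary label noise, we determine the rate for every class of finite star number once the drift is slow enough. The analysis treats the pattern of outdated labels as a stochastic process and charges the learner only for its entropy rate.

## 1. Introduction

A learner classifies a stream of instances whose distribution changes over time. Instances are free, but labels must be requested. Since old labels lose their value, the requests can never stop. How many are needed to hold the error at a given level?

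Two limiting cases are well understood. If every label is revealed, the optimal realizable error under drift $\Delta$ is of order $\sqrt{d\Delta}$ (Helmbold and Long, 1994; Long, 1999). If there is no drift, the benefit of choosing labels is governed by the star number $s$ of the class (Hanneke and Yang, 2015). For the combined problem, Hanneke, Kanade and Yang (2015) gave a query rate that suffices for error $\tilde O(\sqrt{d\Delta})$. To our knowledge, the optimal trade-off between labels and error has remained open.

The difficulty is that an efficient active learner relies on every answer. It infers many labels from a few, so one outdated answer can spoil all that follows. The known general remedies can cost an extra factor $d$ in labels.

**Our contributions.** We adapt an idea of Min and Russo (2023) from nonstationary bandits. They bound regret through a price per bit and the entropy rate of a target process, which may carry far less information than the environment. Our target is the binary process that marks which labels in a sample are outdated. Its entropy rate is controlled by the drift alone, whatever the class.

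- Theorem 2 determines the optimal realizable trade-off for every class, up to logarithmic factors. Its proof turns any distribution-free active learner into a tracker, and any tracker into an active learner.
- In particular, error $\tilde O(\sqrt{d\Delta})$ is attainable at query rate $\min\{1,s\sqrt{\Delta/d}\}$. In the worst case over marginals, the earlier guarantee is $\min\{1,s\sqrt{d\Delta}\}$, up to logarithms.
- Theorem 3 treats arbitrary label noise. Its upper and lower bounds match for every class once $s^2\Delta\le q$.
- Proposition 4 shows that our realizable bound in terms of $d$ and $s$ remains unimprovable when the drift is bounded in every round.

### 1.1 An illustrative example

The following calculation is only motivation. Take $d-1$ thresholds on disjoint intervals, together with $m\ge d$ isolated points of mass $\epsilon$, at most one of which is positive. In about $\epsilon/\Delta$ rounds, the drift can move the positive point and shift each threshold by $\epsilon/d$.

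Finding the point takes about $m$ queries and yields few bits. Repairing the thresholds takes about $d$ queries and yields about $d$ bits. Multiplying the highest price by the total number of bits gives $md$, although the real cost is $m+d$.

Our method achieves the better accounting without any product structure. It works on shrinking regions. On a region of mass $\mu$, a bit costs about $\mu/\epsilon$ labels, and our target contains about $\Lambda(\epsilon)\epsilon/\mu$ bits. Every region therefore costs about $\Lambda(\epsilon)$ labels.

### 1.2 Comments on prior knowledge and computation

Our policies know the class and upper bounds on the drift and noise. They do not know the marginal distribution, which may also drift. They may predict with classifiers outside the class. We make no claim of computational efficiency.

### 1.3 Literature review

*Learning under drift.* Passive rates are due to Helmbold and Long (1994), Barve and Long (1997) and Long (1999). Yang (2011) studies active learning with a drifting marginal and a fixed concept. Hanneke, Kanade and Yang (2015) let the concept drift. Their query rate is $\tilde O(\theta(\epsilon)\epsilon)$ at $\epsilon=\sqrt{d\Delta}$, where the disagreement coefficient $\theta(\epsilon)$ has worst-case value $\min\{s,1/\epsilon\}$ (Hanneke and Yang, 2015). Their bound depends on the marginal and can be smaller than ours for a favorable one. We constrain the average drift, as in the variation budgets of Besbes, Gur and Zeevi (2015).

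*Active learning with noise.* Let $\beta$ be the best error in the class. Without drift, Hanneke and Yang (2015) obtain $\tilde O(d\beta^2/\epsilon^2+\min\{s,d/\epsilon\})$ queries when the class contains the Bayes classifier. For arbitrary noise, the best general bound we know is that of Hanneke (2025), whose second term is $\tilde O(d\min\{s,1/\epsilon\})$. Section 7 follows his plan of isolating a difficult region of mass about $\beta$, with a different construction.

*Techniques.* Reducing active learning to prediction with abstention is an established method (El-Yaniv and Wiener, 2012; Zhang and Chaudhuri, 2014; Kane et al., 2017). So is running a realizable learner on many relabelings and selecting among its outputs (Ben-David, Pál and Shalev-Shwartz, 2009; Hopkins et al., 2022). We also use the link between stars and unions of disagreement sets (Hanneke, 2024) and the stability of Gibbs distributions (McSherry and Talwar, 2007). Analysis through a price per bit originates with Russo and Van Roy (2016).

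## 2. Problem Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least three elements and finite VC dimension $d$. A *star* of size $m$ consists of points $x_1,\dots,x_m$ and concepts $h_0,\dots,h_m\in\mathcal H$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. The *star number* $s\in[d,\infty]$ is the supremum of the sizes of stars. We take all sets and maps to be measurable.

An *environment* is a sequence $P_1,P_2,\dots$ of distributions on $\mathcal X\times\{0,1\}$, fixed in advance. In round $t$, a pair $(X_t,Y_t)\sim P_t$ is drawn independently. The learner sees $X_t$, predicts $\hat Y_t$, and then decides whether to query $Y_t$. It receives no other feedback.

Write $\mathrm{er}_P(f)=P(f(X)\ne Y)$ and $\mathrm{opt}(P)=\inf_{h\in\mathcal H}\mathrm{er}_P(h)$. For $W\subseteq\mathcal X$, write $P(W)=P(X\in W)$. Distances between distributions are in total variation. The *drift rate* and the *regret rate* are
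$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|P_{t+1}-P_t\|,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\mathbb P(\hat Y_t\ne Y_t)-\mathrm{opt}(P_t)\big).$$
The *query rate* is the limit superior of the expected fraction of rounds with a query.

An environment is *realizable* if each $P_t$ gives zero error to some concept in $\mathcal H$. Let $R^*(q,\Delta)$ be the infimum of all $r$ such that some policy has regret rate at most $r$ and query rate at most $q$ in every realizable environment with drift rate at most $\Delta$. Define $R^*_\beta(q,\Delta)$ in the same way for environments with $\mathrm{opt}(P_t)\le\beta$ for all $t$.

Throughout, $0<d\Delta\le q\le1$, $\beta\le1/2$ and $\ell=\lceil\log_2(4/\Delta)\rceil$. The constants $c,C$ are universal. Tildes hide powers of $\ell$, or of $\log(2d/\epsilon)$ in statements that do not involve $\Delta$.

### 2.1 Label complexity without drift

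**Definition 1.** The *static label complexity* $\Lambda(\epsilon)$ is the infimum of all $K$ with the following property. For every finitely supported distribution on $\mathcal X$, there is a randomized strategy that adaptively queries points of the support and outputs a classifier. For every target $h\in\mathcal H$, it makes at most $K$ queries in expectation and has expected error at most $\epsilon$.

The strategy may depend on the distribution, so any distribution-free pool-based active learner gives an upper bound on $\Lambda$. Our characterization is in terms of
$$\mathcal E(q,\Delta)=\sqrt{d\Delta}+\inf_{D>0}\Big\{D+\frac{\Delta\Lambda(D)}{q}\Big\}.$$
This has the form of a rate-distortion bound, with $\Delta\Lambda(D)$ as the rate at distortion $D$. Random guessing gives $\Lambda(1/2)=0$, so $\mathcal E\le3/2$.

## 3. Prediction from Corrected Samples

A *leave-one-out rule* receives a list of points, one position in the list, labels for all other positions, and a random seed. It returns $0$, $1$ or $\bot$ (abstain). For labels given by a concept $h$, we count its abstentions and mistakes over all choices of the position.

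**Lemma 1.** *There are rules with the following guarantees on every list of length $N$ and every $h\in\mathcal H$.*

*(a) For any fixed $K>\Lambda(\epsilon)$: at most $K$ abstentions and $\epsilon N$ mistakes in expectation.*

*(b) No abstentions and at most $d$ mistakes.*

*Proof.* Part (b) is the one-inclusion theorem of Haussler, Littlestone and Warmuth (1994). On inconsistent labels, let that rule return $0$.

For (a), run the strategy of Definition 1 for the empirical distribution of the list. Answer each query from the first labeled position holding the queried point. If there is none, abstain. If the run finishes, return its prediction at the unlabeled position.

Fix the seed. Until it abstains, each such run follows the run in which all queries are answered by $h$. A position abstains only if that run queries its point and the point occurs once in the list. So there are no more abstentions than queries. Every mistake is also a mistake of that run. ∎

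These rules need correct labels, and drift supplies some incorrect ones. The next procedure learns a correction.

**Algorithm 1 (one phase).** The inputs are a region $W$, a length $n$, a rule, a penalty $\lambda\in[0,1]$ and a prior $w$ on $\{0,1\}^n$.

1. Observe $n$ rounds, numbered $1,\dots,n$, querying exactly when $X_i\in W$. Draw a uniform index $I\in[n]$ and a seed.
2. For $b\in\{0,1\}^n$ and $x\in W$, define $g_b(x)$ as follows. Replace $X_I$ by $x$ and delete the entries outside $W$. Apply the rule at the position of $x$, with labels $Y_i\oplus b_i$ at the other positions.
3. Observe $n$ more rounds, again querying exactly in $W$. Let $\psi_t(b)$ be the loss of $g_b$ in the $t$-th of these rounds, where
$$\psi(g;x,y)=\mathbb 1\{g(x)\notin\{y,\bot\}\}+\lambda\,\mathbb 1\{g(x)=\bot\}$$
for $x\in W$, and $\psi=0$ outside $W$.
4. Set $w_t(b)\propto w(b)\exp(-\sum_{u<t}\psi_u(b))$. Draw $\tau\in[n]$ uniformly, draw $\hat b\sim w_\tau$, and return $\hat g=g_{\hat b}$.

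## 4. Information-Theoretic Preliminaries

Entropy $H$ is measured in nats.

**Definition 2.** The *cross-entropy rate* of a process $B=(B_1,\dots,B_n)$ under a prior $w$ is $\bar H_w(B)=\frac1n\mathbb E\ln(1/w(B))$.

When $w$ is the law of $B$, this is the entropy rate $H(B)/n$. Fixing $w$ in advance lets us treat environments whose law is unknown.

**Fact 1** (Gibbs variational principle). *For a function $F$ on a finite set and a random element $A$ of that set, $\mathbb EF(A)+H(A)\le\ln\sum_ae^{F(a)}$. Equality holds when the law of $A$ is proportional to $e^F$.*

**Fact 2** (exponential weights). *In Algorithm 1, for every $b$,*
$$\sum_{t\le n}\mathbb E_{b'\sim w_t}\psi_t(b')\le2\sum_{t\le n}\psi_t(b)+2\ln\frac1{w(b)}.$$

Indeed, $e^{-x}\le1-x/2$ on $[0,1]$. The logarithm of the total unnormalized weight therefore falls by at least half the left side. It ends no lower than $\ln w(b)-\sum_t\psi_t(b)$.

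Fact 2 plays the role of an information-ratio bound: each nat costs at most two units of cumulative loss.

## 5. Information-Theoretic Analysis of Tracking

### 5.1 Preview: two special cases

**Corollary 1.** *If $s^2\Delta\le q$, then*
$$R^*(q,\Delta)=\tilde\Theta\Big(\sqrt{d\Delta}+\frac{s\Delta}q\Big).$$
*If $s=\infty$, then $\tilde\Omega(\sqrt{\Delta/q})\le R^*(q,\Delta)\le\tilde O(\sqrt{d\Delta/q})$.*

Querying at random gives error of order $\sqrt{d\Delta/q}$. So choosing labels improves the exponent of $\Delta/q$ exactly when the star number is finite.

**Corollary 2.** *If $s^2\Delta\le q$, then*
$$R^*_\beta(q,\Delta)=\tilde\Theta\Big(\sqrt{d\Delta}+(d\beta\Delta)^{1/3}+\frac{s\Delta}q+\Big(\frac{d\beta^2\Delta}q\Big)^{1/3}\Big).$$

The first two terms are present even when all labels are free. The last two are the cost of the label budget.

### 5.2 A bound on the entropy rate

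Let $P$ give zero error to $h\in\mathcal H$. Suppose every distribution in a phase is within $\delta$ of $P$. Define the *staleness process* of the first $n$ rounds by $B_i=\mathbb 1\{Y_i\ne h(X_i)\}$.

**Proposition 1.** *If $w=\mathrm{Bernoulli}(\epsilon)^{\otimes n}$ and $\epsilon\le1/2$, then $\bar H_w(B)\le2\epsilon+\delta\ln(1/\epsilon)$.*

*Proof.* We have $\mathbb EB_i\le\delta$ and $\ln(1/w(B))\le n\ln\frac1{1-\epsilon}+\sum_iB_i\ln\frac1\epsilon$. ∎

Describing the correct labels through the class could take $d$ bits or more. When $\delta\le\epsilon$, describing them through $B$ takes about $n\epsilon$. The saving is largest in the short early phases, where bits are most expensive.

### 5.3 Lower bound

**Proposition 2.** *Suppose a policy has regret rate at most $r\in(0,1/64]$ and query rate at most $q$ in every realizable environment with drift rate at most $\Delta$. Then*
$$r\ge\sqrt{d\Delta}/8\qquad\text{and}\qquad\Delta\Lambda(64r)\le576\,\ell qr.$$

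The proof, in Appendix A.1, uses the policy to halve the uncertainty of a static learner repeatedly. It needs only fixed, known marginals.

### 5.4 Main result

We first bound the loss of a phase by the loss of its target plus the target's cross-entropy rate. Write $\Psi(g)=\mathbb E_P\,\psi(g;X,Y)$.

**Theorem 1.** *In the setting of Section 5.2, suppose the rule makes at most $K$ abstentions and $\epsilon n$ mistakes in expectation on correctly labeled lists of length at most $n$. Then*
$$\mathbb E\Psi(\hat g)\le2\Big(\epsilon+\frac{\lambda K}n+\bar H_w(B)\Big)+5\delta.$$

*Proof.* The predictor $g_B$ uses the labels $h(X_i)$ for $i\ne I$ and does not use round $I$. Evaluating it at $X_I$ restores the original list. Since $I$ is uniform,
$$\mathbb E\,\psi(g_B;X_I,h(X_I))\le\epsilon+\lambda K/n.$$
Given $I$ and $g_B$, the law of $X_I$ is within $\delta$ of the marginal of $P$. Hence $\mathbb E\Psi(g_B)\le\epsilon+\lambda K/n+\delta$.

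Apply Fact 2 with $b=B$, take expectations and divide by $n$. Each example in step 3 is independent of everything before it, and its law is within $\delta$ of $P$. Thus
$$\mathbb E\Psi(\hat g)-\delta\le2\big(\mathbb E\Psi(g_B)+\delta\big)+2\bar H_w(B).$$
Combining the two bounds gives the claim. ∎

Applying this on shrinking regions gives the characterization.

**Theorem 2.** *For every class $\mathcal H$,*
$$c\,\mathcal E(q,\Delta)/\ell\;\le\;R^*(q,\Delta)\;\le\;C\ell^3\,\mathcal E(q,\Delta).$$

*Proof.* The lower bound follows from Proposition 2 with $D=64r$. When $r>1/64$, it follows from $\mathcal E\le3/2$.

For the upper bound, fix $\epsilon\le1/4$ with $\epsilon^2\ge8d\ell\Delta$, so that $2^{-\ell}\le\epsilon$. Let $K=\max\{d,\lfloor\Lambda(\epsilon)\rfloor+1\}$. Proposition 3 below gives $K\le5\Lambda(\epsilon)$ and $K\le2d/\epsilon$.

*Step 1: one training run.* Put $n_j=2^jK$, and let $J$ be the least $j\ge0$ with $n_j\ge d/\epsilon$. Then $J\le\ell$ and $n_J\le2d/\epsilon$. Starting from $W_0=\mathcal X$, run phase $j=0,\dots,J$ on $W_j$, with length $n_j$ and the prior of Proposition 1.

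- For $j<J$, use rule (a) and $\lambda_j=\epsilon n_j/K\le1$. Let $W_{j+1}$ be the part of $W_j$ where $\hat g_j$ abstains.
- For $j=J$, use rule (b) and $\lambda_J=0$. This rule makes at most $d\le\epsilon n_J$ mistakes.

Let $f(x)$ be the first prediction other than $\bot$. The run takes at most $4n_J\le8d/\epsilon$ rounds.

Suppose all its distributions are within $\delta$ of a realizable $P$, and put $\bar\epsilon=\epsilon+\ell\delta$. Conditionally on earlier phases, Theorem 1 and Proposition 1 bound the expected loss of each phase by $2(4\epsilon+\ell\delta)+5\delta\le8\bar\epsilon$. Consequently,
$$\mathbb E\,\mathrm{er}_P(f)\le8(\ell+1)\bar\epsilon,\qquad \mathbb EP(W_j)\le\frac{8\bar\epsilon}{\lambda_{j-1}}=\frac{16K\bar\epsilon}{\epsilon n_j}\quad(1\le j\le J).$$
Phase $j\ge1$ makes at most $2n_j(\mathbb EP(W_j)+\delta)\le36K\bar\epsilon/\epsilon$ queries in expectation. Phase $0$ makes at most $2K$.

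*Step 2: tracking.* Divide time into windows of length $L=\lceil\epsilon/(\ell\Delta)\rceil\ge8d/\epsilon$. Train once in each window, and predict with the result throughout the next.

In window $v$, take $P$ to be its first distribution. Let $\delta_v$ be the sum of $\|P_{t+1}-P_t\|$ over its rounds. The long-run average of $\delta_v$ is at most $L\Delta\le2\epsilon/\ell$, so that of $\bar\epsilon$ is at most $3\epsilon$. Using $f$ in window $v+1$ adds at most $\delta_v+\delta_{v+1}$ to its error. The regret rate and the query rate are therefore at most
$$24(\ell+1)\epsilon+\frac{4\epsilon}\ell\le40\ell\epsilon\qquad\text{and}\qquad\frac{108(\ell+1)K}L\le\frac{810\,\ell^2\Delta\Lambda(\epsilon)}\epsilon.$$

*Step 3: tuning.* Choose $D$ with $D+\Delta\Lambda(D)/q\le2\mathcal E$, and set $\epsilon=1620\,\ell^2\mathcal E$. If $\epsilon>1/4$, the claimed bound holds without queries. Otherwise $\epsilon$ is admissible. Since $\Lambda(\epsilon)\le\Lambda(D)\le2q\mathcal E/\Delta$, the query rate is at most $q$. ∎

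## 6. Bounds on the Static Label Complexity

Through Theorem 2, any bound on $\Lambda$ becomes a bound for tracking. The following are versions of bounds of Hanneke and Yang (2015). Appendix A.2 proves them for our definition and deduces Corollary 1.

**Proposition 3.** *For $\epsilon\le1/4$,*
$$\tfrac14\max\Big\{d,\ \min\big\{s,\lfloor\tfrac1{4\epsilon}\rfloor\big\}\Big\}\le\Lambda(\epsilon)\le\min\Big\{\frac d\epsilon,\ s\Big(1+\ln\frac1\epsilon\Big)\Big\}.$$

## 7. Extension 1: Arbitrary Label Noise

Let $\mathcal N=(d\beta\Delta)^{1/3}+(d\beta^2\Delta/q)^{1/3}$.

**Theorem 3.** *For every class $\mathcal H$,*
$$\tilde\Omega\big(\mathcal N+\mathcal E(q,\Delta)\big)\le R^*_\beta(q,\Delta)\le\tilde O\Big(\mathcal N+\sqrt{d\Delta}+\min\Big\{\frac{s\Delta}q,\sqrt{\frac{d\Delta}q}\Big\}\Big).$$

The two sides match when $s^2\Delta\le q$, which gives Corollary 2. They also match for every class when $\beta\ge(d\Delta/q)^{1/4}$.

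Treating noise as staleness would multiply $\beta$ by logarithms, so we change the target. Given the current classifier $f$, put
$$Z=\mathbb 1\{Y\ne f(X)\},\qquad S_h=\{x:h(x)\ne f(x)\}.$$
We seek a small region outside which no concept improves much on $f$. In the next lemma, the entropy cost of a concept $h$ is one bit for each sampled point on which it disagrees with $f$.

**Lemma 2.** *Fix $f$, a region $W$, a length $n$ and $\eta\in(0,1]$. Set $\Phi_n=1$ if $8\eta n\ge d\ln(n+1)+1$, and $\Phi_n=2\min\{s,d/\eta\}\ln(n+1)$ otherwise. There is an $n$-round procedure that queries only in $W$ and returns $U\subseteq W$. If its distributions are all within $\delta$ of $P$, then for every $h\in\mathcal H$,*
$$\mathbb EP(U)\le C\big(\mathrm{er}_P(f)+\delta+\Phi_n/n\big),\tag{1}$$
$$\mathbb EP\big(X\in(S_h\cap W)\setminus U,\ Z=1\big)\le\tfrac14P(S_h\cap W)+2\delta+\eta.\tag{2}$$

Repeating this procedure and retraining on the region it finds gives an update of $f$.

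**Lemma 3.** *Let $0<\epsilon\le1$ and $\epsilon\le\alpha\le2$. There are $M\ge1$, polylogarithmic in $2d/\epsilon$, and a procedure that turns any $f$ into a classifier $f^+$ in at most $Md\alpha/\epsilon^2$ rounds. If its distributions are all within $\delta$ of $P$, then*
$$\mathbb E\,\mathrm{er}_P(f^+)-\mathrm{opt}(P)\le\frac\epsilon4+\frac{\epsilon}{4\alpha}\mathrm{er}_P(f)+M\delta,$$
$$\mathbb E[\text{queries}]\le M\Big(\min\Big\{s,\frac d\epsilon\Big\}+\frac{d\alpha}{\epsilon^2}\big(\mathrm{er}_P(f)+\delta+\epsilon\big)\Big).$$

The update also has a consequence without drift.

**Corollary 3.** *On an i.i.d. stream with $\mathrm{opt}(P)\le\beta$, expected excess error $\epsilon$ is attainable with $\tilde O(d\beta^2/\epsilon^2+\min\{s,d/\epsilon\})$ queries in expectation.*

*Proof.* Apply Lemma 3 successively with $\epsilon_j=2^{-j}$ and $\alpha_j=\beta+\epsilon_j$, for $j=0,\dots,\lceil\log_2(1/\epsilon)\rceil$. By induction, the input to step $j$ has expected error at most $\alpha_j$, and its output has expected excess error at most $\epsilon_j/2$. Sum the query bounds. ∎

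This replaces the term $ds$ of Hanneke (2025) by $s$. His guarantee is stronger in other respects: it holds with high probability, and its leading term has no extra logarithms.

## 8. Extension 2: Drift Bounded in Every Round

The classical model fixes the marginal and requires $\|P_{t+1}-P_t\|\le\Delta$ for every $t$. Our upper bounds apply to it unchanged. Proposition 2 does not, because it uses jumps. The bound in terms of $d$ and $s$ is nevertheless tight in this model.

Let $\mathcal X$ consist of one point that is always negative and $d$ groups of $m$ copies of $(0,1]$, called rays. A concept of $\mathcal H_{d,m}$ picks one ray in each group and labels an initial segment of it positive. The segment may be empty.

No two points of a group are shattered, so the VC dimension is $d$. One point from each ray forms a star, and a star has at most two points on a ray. Thus $dm\le s\le2dm$.

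**Proposition 4.** *Let $\Delta\le c$. For $\mathcal H_{d,m}$ in the realizable classical model, every policy with query rate at most $q$ has worst-case regret rate at least*
$$c\Big(\sqrt{d\Delta}+\min\Big\{\frac{s\Delta}q,\sqrt{\frac{d\Delta}q}\Big\}\Big).$$

## 9. Conclusion and Open Questions

Up to logarithms, tracking at error $\epsilon$ costs one run of an optimal static active learner for every $\epsilon$ of drift, down to the passive limit $\sqrt{d\Delta}$. Outdated answers add little to this cost, because the process that identifies them has low entropy rate.

Several questions remain. Theorem 3 leaves a gap of up to $\sqrt d$ in the regret when both $s^2\Delta>q$ and $0<\beta<(d\Delta/q)^{1/4}$. Under per-round drift constraints, we have matched the worst case over classes but have not characterized each class. A characterization for each fixed marginal is also open, as are the exact logarithmic factors and efficient implementations.

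## Appendix A. Proofs

The lower bounds use random environments that satisfy the drift constraint almost surely. By the reverse Fatou lemma, a policy's guarantees remain valid after averaging over the environment.

### A.1 Proof of Proposition 2

**The first inequality.** Put $m=\max\{1,d-1\}\ge d/2$. There are points $x_0,\dots,x_m$ and $2^m$ concepts that agree at $x_0$ and realize all labelings of the other points. For $d\ge2$, use a shattered set. For $d=1$, use two distinct concepts that are not complements, which exist because $|\mathcal H|\ge3$.

Give mass $4r/m$ to each of $x_1,\dots,x_m$ and the rest to $x_0$. Redraw the concept uniformly every $L=\lceil4r/\Delta\rceil$ rounds. The drift rate is at most $\Delta$.

In any round, a given $x_i$ with $i\ge1$ has appeared earlier in the block with probability at most $(L-1)4r/m\le16r^2/(m\Delta)$. If it has not, a prediction there is wrong with probability $1/2$. Thus $r\ge2r(1-16r^2/(m\Delta))$, which gives $r^2\ge d\Delta/64$.

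**The second inequality.** Put $\epsilon=16r$, so that $\Delta\le\epsilon\le1/4$. Let $L=\lceil\epsilon/\Delta\rceil\le2\epsilon/\Delta$ and $k=3qL$.

For a finitely supported marginal $\mu$ and a prior $\nu$ on the restrictions of $\mathcal H$ to its support, define
$$\rho_\mu(\nu)=\mathbb E_{h,h'\sim\nu}\,\mu(h\ne h')=\mathbb E_{x\sim\mu}\,2p_x(1-p_x),\qquad p_x=\nu(h(x)=1).$$
This is concave in $\nu$, so its expectation does not increase under posterior updates. Every prediction has expected error at least $\rho_\mu(\nu)/2$. A draw from $\nu$ has expected error $\rho_\mu(\nu)$.

*Step 1: if $\rho_\mu(\nu)=\epsilon$, some strategy with at most $k$ expected queries reaches $\mathbb E\rho_\mu(\text{posterior})\le\epsilon/2$.*

Run the policy with marginal $\mu$, drawing an independent concept from $\nu$ every $L$ rounds. By the ergodic theorem, the drift rate is $\epsilon/L\le\Delta$ almost surely.

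Within block $v$, the policy is a randomized query strategy for that block's concept, since the past and the instances are independent of it. Let $Q_v$ be its expected number of queries. Let $\rho_v$ be the expected value of $\rho_\mu$ at its final posterior.

Every prediction in the block errs with probability at least $\rho_v/2$. So the long-run averages of $\rho_v/(2r)$ and $Q_v/(qL)$ are both at most one. In some block their sum is at most three. That block has $Q_v\le k$ and $\rho_v\le6r\le\epsilon/2$.

As a special case, put mass $2\epsilon$ on $x_1$ and the rest on $x_0$, with a uniform label at $x_1$. The strategy must query with probability at least $1/2$. Hence $k\ge1/2$.

*Step 2: any $(\mu,\nu)$ admits a strategy with at most $k+1$ expected queries and $\mathbb E\rho_\mu(\text{posterior})\le\rho_\mu(\nu)/2+\epsilon/2$.*

Query one support point $x$, and let $\nu'$ be the posterior. If $\rho_\mu(\nu')\le\epsilon$, stop. Otherwise put $a=\epsilon/\rho_\mu(\nu')$, and let $\mu'$ be $a\mu$ plus mass $1-a$ at $x$.

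All concepts under $\nu'$ agree at $x$. Hence $\rho_{\mu'}=a\rho_\mu$ on $\nu'$ and on all its posteriors. Step 1 for $(\mu',\nu')$ therefore halves $\rho_\mu$ in expectation.

In both cases, the conditional expectation of the final value is at most $\rho_\mu(\nu')/2+\epsilon/2$. Concavity gives the claim.

*Step 3: removing the prior.* Repeat Step 2 $\ell$ times and output a posterior draw. The expected error is at most $2^{-\ell}+\epsilon\le2\epsilon$. The expected number of queries is at most $\ell(k+1)\le3\ell k$.

Thus every prior admits a strategy for which
$$\frac{\text{error}}{2\epsilon}+\frac{\text{queries}}{3\ell k}$$
has expectation at most two. There are finitely many labelings, and finitely many deterministic strategies without repeated queries. By the minimax theorem, one randomized strategy achieves this bound for every concept. Hence $\Lambda(4\epsilon)\le6\ell k\le36\ell q\epsilon/\Delta$. ∎

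### A.2 Proofs of Proposition 3 and Corollary 1

**Upper bounds.** Query $\lceil d/\epsilon\rceil-1$ random points and apply rule (b). By exchangeability, the expected error is at most $\epsilon$.

Alternatively, draw $\lfloor s/\epsilon\rfloor$ points, and query each only if the earlier labels do not determine its label. In any list, the positions not determined by all the others form a star. By exchangeability, the $i$-th point is undetermined with probability at most $\min\{1,s/i\}$. This bounds the expected error by $\epsilon$ and the expected number of queries by $s(1+\ln(1/\epsilon))$.

**Lower bounds.** Consider a star of size $k$. Let the target be $h_0$ with probability $1/2$, and a uniform one of $h_1,\dots,h_k$ otherwise.

Let $a_i$ be the probability of querying $x_i$ under $h_0$. Let $e_j(i)$ be the probability of an error at $x_i$ under $h_j$. The runs under $h_0$ and $h_i$ coincide until $x_i$ is queried, so $a_i+e_0(i)+e_i(i)\ge1$.

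Write $Q$ and $E$ for the expected numbers of queries and of misclassified points under the prior. Summing over $i$ gives
$$2Q+2kE\ge k.\tag{3}$$

Take the uniform marginal on a star of size $k=\min\{s,\lfloor1/(4\epsilon)\rfloor\}$. Then $E\le\epsilon k\le1/4$, so $Q\ge k/4$.

For a uniform marginal and uniform labels on a shattered set of size $d$, the error is at least $(d-Q)/(2d)$. This gives $Q\ge d/2$. ∎

**Corollary 1.** For $D\le1/4$, Proposition 3 gives $\Lambda(D)\ge\frac14\min\{s,1/(8D)\}$ and $\Lambda(D)\ge d/4$. For $D>1/4$, use $d\Delta\le q$. Together these yield
$$\mathcal E\ge c\Big(\sqrt{d\Delta}+\frac{d\Delta}q+\min\Big\{\frac{s\Delta}q,\sqrt{\frac\Delta q}\Big\}\Big).\tag{4}$$
Taking $D=\min\{1/4,\ s\Delta/q,\ \sqrt{d\Delta/q}\}$, and using $\mathcal E\le3/2$ when $D=1/4$, gives
$$\mathcal E\le\tilde O\big(\sqrt{d\Delta}+\min\{s\Delta/q,\sqrt{d\Delta/q}\}\big).$$
Now apply Theorem 2. ∎

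### A.3 Proof of Lemma 2

**Construction.** Observe $n$ rounds and query those in $W$. For $h\in\mathcal H$, let $T_h=\{i:X_i\in S_h\cap W\}$. Let $\mathcal A$ be the family of all unions of these sets, including the empty union. Let $\kappa(A)$ be the least number of sets $T_h$ whose union is $A$.

Let $A\in\mathcal A$ have law proportional to $e^{F(A)}$, where
$$F(A)=8\sum_{i\in A}Z_i-|A|-8\eta n\,\kappa(A).$$

Draw $I$ uniformly from $[n]$. For $x\in W$, let $u(x)$ be the probability that $I\in A$ when the construction is repeated with $(X_I,Z_I)$ replaced by $(x,1)$. Draw $\xi$ uniformly from $[0,1]$ and return $U=\{x\in W:u(x)\ge\xi\}$.

Steps 1–3 below condition on the sample.

**Step 1: counting.** We claim that $\ln\sum_{A\in\mathcal A}e^{-8\eta n\kappa(A)}\le\Phi_n$.

By Sauer's lemma, there are at most $(n+1)^d$ sets $T_h$. If $8\eta n\ge d\ln(n+1)+1$, the sum is therefore at most $\sum_{j\ge0}e^{-j}\le e$.

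Otherwise, $\ln|\mathcal A|\le n\le2(d/\eta)\ln(n+1)$. It remains to bound $\ln|\mathcal A|$ in terms of $s$.

If $\mathcal A$ shatters $k$ positions, then each of them is the only one among the $k$ that lies in some $T_h$. The concept for the first position agrees with $f$ at the other $k-1$ points, so it is the center of a star on them. Thus $k\le s+1$, and Sauer's lemma gives $\ln|\mathcal A|\le2s\ln(n+1)$.

**Step 2: size.** Apply Fact 1 first to $F$ and then to $-8\eta n\kappa$:
$$0=F(\emptyset)\le\mathbb EF(A)+H(A)\le8\sum_{i\le n}Z_i-\mathbb E|A|+\Phi_n.\tag{5}$$

**Step 3: coverage.** Fix $T=T_h$. Since $A\cup T\in\mathcal A$, Fact 1 gives
$$\mathbb E[F(A\cup T)-F(A)]\le H(A)-H(A\cup T)\le H(A\cap T)\le|T|.$$
The middle inequality holds because $A\cup T$ and $A\cap T$ together determine $A$.

Also, $F(A\cup T)-F(A)\ge8\sum_{i\in T\setminus A}Z_i-|T|-8\eta n$. Hence
$$\mathbb E\sum_{i\in T\setminus A}Z_i\le|T|/4+\eta n.\tag{6}$$

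**Step 4: leaving one out.** The set $U$ does not use round $I$. Probabilities under $P$ can therefore be evaluated at $(X_I,Z_I)$, at an additive cost of $\delta$.

Setting $Z_i$ to one multiplies the weight of each set containing $i$ by at most $e^8$, and does not decrease the normalizing constant. Thus $\mathbb P(X_I\in U)\le e^8\,\mathbb E|A|/n$. Together with (5) and $\mathbb EZ_i\le\mathrm{er}_P(f)+\delta$, this proves (1).

If $Z_I=1$, the replacement at $x=X_I$ changes nothing. Therefore
$$\mathbb P\big(X_I\in(S_h\cap W)\setminus U,\ Z_I=1\big)=\frac1n\,\mathbb E\sum_{i\in T_h\setminus A}Z_i.$$
Now (6) and $\mathbb E|T_h|\le n(P(S_h\cap W)+\delta)$ prove (2). ∎

### A.4 Proof of Lemma 3

Let $\eta=\epsilon/(C\ln(2d/\epsilon))$, $k=\lceil\log_2(1/\eta)\rceil$ and $n_j=2^j$. Let $J$ be the first index with $8\eta n_J\ge d\ln(n_J+1)+1$. Then $n_J=\tilde O(d/\epsilon)$. For large enough $C$, we also have $3(J+1)\eta\le\epsilon/8$.

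Write $e_f=\mathrm{er}_P(f)$ and fix $h\in\mathcal H$. The advantage of $h$ over $f$ on a region $V$ is
$$G(V)=2P(X\in S_h\cap V,\ Z=1)-P(S_h\cap V).$$

**Step 1: discarding regions.** Start from $W_0=\mathcal X$. In stage $j=0,\dots,J$, set $V_0=W_j$. For $i=1,\dots,k$, apply Lemma 2 to $V_{i-1}$ with length $n_j$, obtaining $U_i$, and put $V_i=V_{i-1}\setminus U_i$.

Draw an independent $N\in[k]$ with $\mathbb P(N=i)=2^i/(2^{k+1}-2)$. Discard $V_N$ by setting $W_{j+1}=W_j\setminus V_N$.

Let $m_i=\mathbb EP(S_h\cap V_i)$. By (2),
$$\mathbb EG(V_i)\le m_{i-1}/2-m_i+4\delta+2\eta.$$
The sum $\sum_{i\le k}2^i(m_{i-1}/2-m_i)$ telescopes to $m_0-2^km_k\le1$. Hence $\mathbb EG(V_N)\le2^{-k}+4\delta+2\eta\le3\eta+4\delta$.

The discarded regions partition the complement of $W=W_{J+1}$, so
$$\mathbb EG(\mathcal X\setminus W)\le\epsilon/8+4(J+1)\delta.\tag{7}$$
Moreover $W_{j+1}\subseteq\bigcup_iU_i$, and (1) gives
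$$\mathbb EP(W_{j+1})\le Ck\big(e_f+\delta+\Phi_{n_j}/n_j\big).\tag{8}$$
Since $\Phi_{n_J}/n_J\le8\eta$, we have $\mathbb EP(W)\le Ck(e_f+\delta+\epsilon)$.

**Step 2: retraining.** Observe $n$ more rounds, query in $W$, and let $\hat h\in\mathcal H$ minimize the number of errors on the queried points. Set $f^+=\hat h$ on $W$ and $f^+=f$ elsewhere.

Symmetrization requires only independence. Together with Sauer's lemma and Massart's finite-class bound, it shows that the expected excess error of $\hat h$ over $h$ on $W$, given $W$, is at most
$$8\sqrt{d\ln(n+1)\,(P(W)+\delta)/n}+2\delta.$$
Here $2\delta$ accounts for passing from the average sampling distribution to $P$.

By Jensen's inequality, we can choose $n=\tilde O(d\alpha/\epsilon^2)$ so that the first term has expectation at most
$$\frac\epsilon8\sqrt{\frac{e_f+\delta+\epsilon}\alpha}\le\frac\epsilon{16}\Big(1+\frac{e_f+\delta+\epsilon}\alpha\Big)\le\frac\epsilon8+\frac{\epsilon e_f}{4\alpha}+\delta.$$
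Add (7) and take the infimum over $h$. This proves the error bound.

**Step 3: counting queries.** Stage $0$ makes at most $k$ queries. By (8), stage $j\ge1$ makes in expectation at most
$$kn_j(\mathbb EP(W_j)+\delta)\le Ck^2\big(n_J(e_f+\delta)+\Phi_{n_{j-1}}\big).$$
Retraining makes at most $Ckn(e_f+\delta+\epsilon)$ in expectation. Summing, and using $\alpha\ge\epsilon$, proves the query bound. The number of rounds is at most $2kn_J+n$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Fix $\epsilon\le1$ and $\alpha=\beta+\epsilon$, and suppose that
$$\epsilon^3\ge M^2d\Delta\alpha.\tag{9}$$
Then the update of Lemma 3 fits in a window of length $L=\lceil\epsilon/(M\Delta)\rceil$. In window $v$, predict with $f_{v-1}$ and update it to $f_v$. Define $\delta_v$ as in Theorem 2. Its long-run average is at most $2\epsilon/M$.

Let $x_v$ be the positive part of the expected excess error of $f_v$ under the first distribution of window $v$. Under that distribution, $f_{v-1}$ has expected error at most $\beta+x_{v-1}+\delta_{v-1}$. Lemma 3 gives
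$$x_v\le\epsilon/2+(x_{v-1}+\delta_{v-1})/4+M\delta_v.$$
The long-run average of $x_v$ is therefore at most $4\epsilon$.

The regret per round in window $v+1$ is at most $x_v+2(\delta_v+\delta_{v+1})$, so the regret rate is at most $12\epsilon$. The inputs to the updates have average error $O(\alpha)$, so the query rate is at most
$$CM^2\,\frac\Delta\epsilon\Big(\min\Big\{s,\frac d\epsilon\Big\}+\frac{d\beta^2}{\epsilon^2}\Big).\tag{10}$$

Take $\epsilon$ to be a sufficiently large polylogarithmic multiple of the claimed bound. Then (9) holds and (10) is at most $q$. If this $\epsilon$ exceeds one, the claim holds without queries.

**Lower bound.** Suppose a policy guarantees regret rate at most $r>0$. We may assume $r\le1/64$, since $\mathcal N+\mathcal E=O(1)$. Realizable environments are allowed, so Proposition 2 gives $r\ge\sqrt{d\Delta}/8$ and $r\ge c\,\mathcal E/\ell$. If $\beta<4r$, these bounds and (4) imply $\mathcal N=\tilde O(r)$.

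Otherwise put $\gamma=r/\beta\le1/4$, and use the points $x_0,\dots,x_m$ of Appendix A.1. Give each $x_i$ with $i\ge1$ mass $2\beta/m$ and a $\mathrm{Bernoulli}(1/2+\gamma\sigma_i)$ label. The point $x_0$ has the remaining mass and keeps its fixed label.

Redraw the signs $\sigma_i\in\{\pm1\}$ uniformly every $L=\lceil4r/\Delta\rceil\le12r/\Delta$ rounds. Then $\mathrm{opt}\le\beta$, and the drift rate is at most $4\beta\gamma/L\le\Delta$.

Let $N_i$ count the queries at $x_i$ in a block. The two label laws have relative entropy at most $16\gamma^2$. Apply the chain rule and Pinsker's inequality, in the direction with the smaller expected count. The laws of the transcript under $\sigma_i=\pm1$ are then within $\gamma\sqrt{8\,\mathbb EN_i}$ of each other.

The long-run average of $\sum_i\mathbb EN_i$ is at most $L\min\{q,2\beta\}$. Averaging the two-point testing bound over points and blocks, with Jensen's inequality, gives
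$$r\ge2\beta\gamma\Big(1-\gamma\sqrt{8L\min\{q,2\beta\}/m}\Big).$$
Since $\beta\gamma=r$, it follows that $\min\{q,2\beta\}\ge d\Delta\beta^2/(768r^3)$. Hence $r\ge c\,\mathcal N$. ∎

### A.6 Proof of Proposition 4

Let $r$ bound the regret rate. The case $r>1/12$ is immediate, because $d\Delta\le q\le1$.

Suppose $\Delta\le r\le1/12$. Use $k=\min\{m,\lfloor1/(12r)\rfloor\}$ rays in each group. Spread mass $12r/d$ uniformly over each of them, and put the rest on the negative point.

Let $L=\lceil12r/\Delta\rceil\le13r/\Delta$, and use blocks of $3L$ rounds. In each block, every group independently selects no ray with probability $1/2$, and otherwise one of its $k$ rays uniformly. The selected segments grow linearly from empty to full over $L$ rounds, stay full for $L$ rounds, and then shrink back. Each round changes a mass of at most $12r/L\le\Delta$.

Fix a group and a round in the middle third. The runs in which this group selects no ray, or ray $i$, coincide until ray $i$ is queried in the block. So the argument for (3) applies. Here $Q$ counts the block's queries in the group, and $E$ is the sum over its rays of the probability of error given that the instance lies on that ray.

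Sum (3) over the groups, and average over blocks and middle rounds. The sum of the $E$ terms averages at most $3r/(12r/d)=d/4$. The sum of the $Q$ terms averages at most $3L\min\{q,12rk\}$, since the rays have total mass $12rk$. Therefore
$$\min\{q,12rk\}\ge\frac{dk}{12L}\ge\frac{dk\Delta}{156\,r}.$$

The second entry of the minimum gives $r\ge c\sqrt{d\Delta}$. Since $k\ge\min\{m,1/(24r)\}$ and $s\le2dm$, the first gives $r\ge c\min\{s\Delta/q,\sqrt{d\Delta/q}\}$.

Finally, if $r<\Delta$, the same argument applies with $\Delta$ in place of $r$. It yields $\Delta\ge c\sqrt{d\Delta}$, which is impossible for small $\Delta$. ∎
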